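# A Short Proof of Exact Recovery by Global Dimension Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Poling and Lerman that minimizing global dimension almost surely recovers the correct clustering of points sampled from subspaces of equal dimension. The hypotheses and the conclusion are unchanged. We weight the points so that the sample from each subspace has total weight 1, and show that every other set of low enough dimension weighs less than 1. Adding up the weights then proves the theorem.

## 1 Introduction

In hybrid linear modeling one is given points lying on a union of subspaces, and the task is to sort them by subspace. The problem arises, for example, when tracked image features are grouped according to the rigid bodies that carry them (see the review of Vidal [6]).

Poling and Lerman [5] proposed scoring a partition of the data by its *global dimension*, the $p$-norm of the dimensions of its sets. Their main theoretical result [5, Theorem 2] concerns $K$ distinct $d$-dimensional subspaces, each carrying more than $d$ random points. It says that once $p$ exceeds an explicit threshold, the correct partition almost surely scores strictly lower than every other partition into at most $K$ sets.

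The proof in [5] is the only one we know of. It first reduces the theorem to showing that every incorrect partition has a set of dimension greater than $d$. It then establishes a lemma on when a new point raises the dimension of a set, and argues by contradiction. One picks a subspace whose points have been split, a distinguished point on it, and $Kd$ further points subject to a side condition. Deleting these points one at a time determines the dimensions of the induced sets, and inserting the distinguished point gives the contradiction.

Other works rely on a general position property, namely that $d+1$ data points are linearly dependent only if they come from one subspace. Aharon et al. [1] assumed a condition of this kind to prove uniqueness in dictionary learning (see also the discussion by Cohen and Gillis [3]). Arias-Castro and Wang [2] assumed one to show that RANSAC clusters noiseless data exactly. Yang et al. [7] proved a closely related almost-sure statement: for distinct subspaces with continuous distributions, the sparsest representation of a point by the others uses only points from its own subspace.

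Our aim is to show that the theorem of [5] follows from this property by a single count. We keep the opening reduction of [5] and replace everything after it. The general position property (Lemma 1) is not new, but we prove it in full. The count is an instance of the standard bound on covers by fractional packings (see, e.g., Lovász [4]). What we add is the observation that, with suitable weights, the equality case of this bound singles out the correct partition.

In §2 we describe the data model; §3 motivates the weights, states the theorem and discusses its hypotheses; §4 concludes. The complete proof is in the appendix, and it uses no result from the works cited above.

## 2 Formulating the Recovery Problem

We use the model of [5]. Let $L_1,\dots,L_K$ be distinct linear subspaces of $\mathbb{R}^D$ of a common dimension $d$, where $1\le d<D$. For each $k$, let $\mu_k$ be a probability measure on $L_k$ that is *non-degenerate*, meaning that every proper linear subspace of $L_k$ has measure zero.

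We draw $N_k$ samples from $\mu_k$ and call them the *class* $X_k$. All samples are drawn independently, and $X=X_1\cup\dots\cup X_K$ is the data set. Samples are distinguished by their indices, so repeated vectors are counted with multiplicity. The *natural partition* of $X$ is $\Pi_{Nat}=\{X_1,\dots,X_K\}$.

For $Q\subseteq X$, we write $|Q|$ for the number of samples in $Q$ and $\dim Q$ for the dimension of their linear span. Given $p>0$, the global dimension of a partition $\Pi$ of $X$ is

$$
\mathrm{GD}(\Pi)=\Big(\sum_{Q\in\Pi}(\dim Q)^p\Big)^{1/p}. \tag{1}
$$

This is the function called $GD_{True}$ in [5].

## 3 Minimizers of Global Dimension

### 3.1 On Weighting the Samples

When $p$ is large, one set of dimension $d+1$ costs more than the whole natural partition. A competing partition must therefore consist of sets of dimension at most $d$. There are two obvious ways to form such a set: take part of one class, or take any $d$ or fewer samples. General position says that there are no others.

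The small sets are the obstacle, since they may mix classes. One expects them to be wasteful, because every class has more than $d$ samples. A plain count does not show this directly, since the surplus of a large class can hide the shortfall of a small set. We therefore give each sample of $X_k$ the weight $1/N_k$. Every class then weighs exactly 1, and no set of either kind has a surplus. This leads to the following result.

**Theorem 1 (Poling and Lerman [5, Theorem 2]).** *In the setting of §2, suppose that $N_k>d$ for every $k$ and that*

$$
p>\frac{\ln K}{\ln(d+1)-\ln d}. \tag{2}
$$

*Then, almost surely, $\mathrm{GD}(\Pi)>\mathrm{GD}(\Pi_{Nat})$ for every partition $\Pi\neq\Pi_{Nat}$ of $X$ into at most $K$ sets.*

The proof is given in §5.1.

### 3.2 On the Hypotheses

The subspaces may intersect in any way, provided that they are distinct. The measures need not have densities or moments, and the classes may differ arbitrarily in size.

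Each of the two numerical hypotheses enters the proof once. The bound on $p$ excludes sets of dimension greater than $d$, and the bound on $N_k$ makes the small sets weigh less than 1. In §5.2 we check that the theorem fails if either strict inequality is replaced by a weak one. Like the original, our argument concerns noiseless data, true dimension, and subspaces of equal dimension.

## 4 Conclusions

We derived the recovery theorem for global dimension from one general position statement and one sum of weights. The argument treats all competing partitions at once. It selects no auxiliary subsample, follows no sequence of deletions and insertions, and does not need the exact value of $\mathrm{GD}(\Pi_{Nat})$.

## 5 Appendix

### 5.1 Proof of Theorem 1

Condition (2) says that $K^{1/p}d<d+1$. Let $\Pi$ be a partition of $X$ into at most $K$ sets with $\mathrm{GD}(\Pi)\le \mathrm{GD}(\Pi_{Nat})$. We must show that $\Pi=\Pi_{Nat}$. Since $X_k\subseteq L_k$, every $Q\in\Pi$ satisfies

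$$
\dim Q\le \mathrm{GD}(\Pi)\le \mathrm{GD}(\Pi_{Nat})\le K^{1/p}d<d+1,
$$

so $\dim Q\le d$. The following lemma describes such sets.

**Lemma 1.** *Almost surely, every $Q\subseteq X$ with $\dim Q\le d<|Q|$ is contained in one class.*

We first finish the proof of the theorem on this almost-sure event, which does not depend on $\Pi$. Give each sample of $X_k$ the weight $1/N_k\le 1/(d+1)$, so that $X$ has total weight $K$. Let $Q\in\Pi$.

- If $|Q|\le d$, then $Q$ weighs at most $d/(d+1)<1$.
- If $|Q|>d$, then $Q$ lies in one class. It thus weighs at most 1, with equality only if it is the whole class.

There are at most $K$ sets in $\Pi$, and their weights add up to $K$. Hence each of them weighs exactly 1 and is a whole class. That is, $\Pi=\Pi_{Nat}$. $\square$

*Proof of Lemma 1.* Fix a sample $v\in X_k$. Let $W$ be either one of $L_1,\dots,L_K$ or the span of a fixed set of samples other than $v$. Condition on all samples other than $v$. This determines $W$, while $v$ still has law $\mu_k$ by independence. If $L_k\not\subseteq W$, then $W\cap L_k$ is a proper subspace of $L_k$, so $v\in W$ has conditional probability zero. Thus, almost surely,

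$$
v\in W\ \Longrightarrow\ L_k\subseteq W. \tag{3}
$$

There are finitely many choices of $v$ and $W$, so almost surely (3) holds for all of them.

Now let $\dim Q\le d<|Q|$. Then $Q$ is linearly dependent, so some $v\in Q$, say from $X_k$, lies in the span of the other samples of $Q$. By (3), $L_k\subseteq\operatorname{span}Q$, and comparing dimensions gives $\operatorname{span}Q=L_k$. Any sample $u\in Q\cap X_j$ therefore lies in $L_k$. Applying (3) to $u$ gives $L_j\subseteq L_k$, and so $j=k$, because the subspaces are distinct and have equal dimension. Hence $Q\subseteq X_k$. $\square$

### 5.2 Sharpness of the Hypotheses

This subsection is not needed for Theorem 1. The derivation of (3) used no assumption on $p$ or $N_k$. By (3), any $d$ samples of $X_k$ are almost surely linearly independent, since otherwise the span of $d-1$ vectors would contain $L_k$. Thus $\mathrm{GD}(\Pi_{Nat})=K^{1/p}d$ almost surely whenever all $N_k\ge d$.

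Suppose that $K\ge2$, $D=d+1$, and (2) fails. Then the one-set partition satisfies $\mathrm{GD}(\{X\})\le d+1\le K^{1/p}d$, so $\Pi_{Nat}$ is not the unique minimizer.

Suppose instead that $K,d\ge2$ and $N_k=d$ for all $k$. Exchanging a sample of $X_1$ with a sample of $X_2$ gives a different partition into $K$ sets of $d$ samples each. Its global dimension is at most $K^{1/p}d$, so $\Pi_{Nat}$ is not the unique minimizer for any $p$.
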